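\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Critical Field Width in the Cooperative Football Differential Game: Identical Pursuers That Are Sufficiently Slow or Run Abreast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the football game of kind when the ball carrier is faster than $N$ identical pursuers with speed ratio $\nu<1$ and capture radius $r>0$. A width $W_N$ is obtained in closed form. For every $N$ and $\nu$, the pursuers can block any narrower field against an evader who starts far enough upfield. For $N\geq2$ this width exceeds the sum of the widths that they can block separately. It is proved to be exact for two pursuers with $\nu\leq1/5$, for $N$ pursuers with $\nu\leq1/(2000N^2)$, and for all $N$ and $\nu$ if the pursuers must run abreast. In these cases the evader wins in any wider field whenever it starts more than $r$ upfield of every pursuer. Some restriction is necessary: for $\nu\geq0.948$ the width that unrestricted pursuers can block grows superlinearly in $N$.
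\end{abstract}

\section{Introduction} \label{sec:intro}
The first question about a pursuit-evasion conflict is which side can force a win. Isaacs \cite{Isaacs65} called this the game of kind. In the football game an evader runs between two sidelines toward a goal line while a team of pursuers tries to stop it. Garcia, Casbeer, and Pachter \cite{Garcia20} obtained the Barrier surface of this game for point capture by two pursuers that both have the evader's speed or are both faster.

Pursuers that are no slower than the evader are now well understood. Larger teams were treated in \cite{Yan20}, and different speeds and capture radii in \cite{Yan22}. Such a team wins exactly when the evader's dominance region misses the target \cite{Zhao26,Ivanov26}. This criterion does not decide the game for a faster evader, and \cite{Ivanov26} describes that game of kind as open.

Several parts of the faster evader problem are classical. Point capture by finitely many slower pursuers can be avoided \cite{Chernousko76}, so a positive capture radius is needed. A single slower pursuer appears in Isaacs' deadline and channel patrolling games \cite[Ch.~9]{Isaacs65}, and one-on-one football is studied in \cite{Breakwell92}. Passage between two slower pursuers, without sidelines, was analyzed in \cite{Hagedorn76,Szots21}, and containment by a surrounding team in \cite{GarciaBop21}. More recently, \cite{Zhao26} showed that minimal winning coalitions of slow pursuers can be arbitrarily large. Related guarding problems have been solved for defenders confined to a perimeter \cite{Otte26} and for one guard who commits to a route in advance \cite{Boergens26}.

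In this paper we take the football game of \cite{Garcia20} into the remaining speed regime. A slower team cannot block an arbitrarily wide field, so the basic quantity is the critical width. For two pursuers with speed ratio $\nu\leq1/5$ and capture radius $r$ we prove that it equals
\begin{align}
W_2=\frac{2r}{1-\nu^2}\Big(\frac{2}{\sqrt{1-\nu^2}}+\pi\nu\Big). \label{eq:W2}
\end{align}
The corresponding width $W_N$ is a lower bound for every $N$ and every $\nu<1$. It is exact when $\nu\leq1/(2000N^2)$, and at all speeds when the pursuers must run abreast. The case $N=1$ goes back to Isaacs and is not claimed as new. The difficulty beyond \cite{Isaacs65,Hagedorn76} is that the evader threatens both sidelines and every gap at once, and may change its choice during play. Dividing the field into individual lanes turns out to be suboptimal at every speed.

These results decide whether the Barrier closes the field against a distant evader. We do not obtain the equation of the Barrier near the pursuers, and we do not treat a field of exactly the critical width.

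Section \ref{sec:problem} states the game. The pursuers' strategy is given in Section \ref{sec:narrow}. Matching strategies for the evader are given in Sections \ref{sec:abreast}, \ref{sec:two}, and \ref{sec:many}, and the last of these also shows that $W_N$ is not always exact. Section \ref{sec:concl} concludes.

\section{The Football Pursuit-Evasion DG with Slower Pursuers} \label{sec:problem}
The field is $\Omega=[0,\bar x]\times[0,\infty)$ and the goal line is $y=0$. The evader $E=(x,y)$ and the pursuers $P_i=(x_i,y_i)$, $i=1,\dots,N$, follow Lipschitz paths in $\Omega$ with
\begin{align*}
|\dot E|\leq1,\qquad |\dot P_i|\leq\nu,\qquad 0<\nu<1.
\end{align*}
Capture occurs when $|E-P_i|\leq r$ for some $i$. The evader wins if it reaches the goal line uncaptured. Otherwise the pursuers win.

Neither side knows the other's current control. A strategy maps the opponent's paths to one's own paths with some delay $\tau>0$: one's own motion up to time $t+\tau$ depends only on the opponent's motion up to time $t$. Let $\mathcal R_p$ and $\mathcal R_e$ be the sets of states from which the pursuers and the evader, respectively, have a strategy that wins against all opposing paths. Two strategies determine a unique play, so these sets are disjoint.

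The field is \emph{blocked} if for any initial positions of the pursuers there is a $Y$ such that all states with $y\geq Y$ belong to $\mathcal R_p$. It is \emph{open} if all states with $y>r+\max_iy_i$ belong to $\mathcal R_e$. The pursuers are \emph{abreast} if $y_1=\dots=y_N$ at all times; their common ordinate may vary. Define
\begin{gather*}
\alpha=\arcsin\nu,\qquad \sigma=\cos\alpha,\qquad \beta=\frac\pi2-\alpha,\qquad \omega=\frac\pi2+\alpha,\\
b=\frac{\sigma+\nu\omega}{\sigma^2},\qquad m=\frac1{\sigma^2}\Big(\frac{1+\nu^2}{\sigma}+\nu\beta\Big),
\end{gather*}
and
\begin{align}
W_N=2r\big(b+(N-1)m\big)=NW_1+4r(N-1)\frac{\nu(\tan\alpha-\alpha)}{\sigma^2}. \label{eq:WN}
\end{align}
Thus $m>b>1$, and $N=2$ gives \eqref{eq:W2}.

Two reductions are used throughout. First, all our hypotheses on the width are strict inequalities whose thresholds are proportional to $r$. It therefore suffices to construct non-anticipative strategies without delay, and to regard $E$ as \emph{safe} in its own strategies when its distance to the pursuers is at least $r$. Indeed, for small $\tau$ the evader can apply such a strategy, designed for radius $r+\tau$, to the pursuers' paths delayed by $\tau$. The pursuers can do likewise with radius $r-\tau$, because their strategies below keep the uncaptured evader at an arbitrarily large prescribed distance from the goal line.

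Second, projection onto a closed convex set increases neither speeds nor distances to points of the set. Hence the paths designed for the pursuers may leave $\Omega$ and be projected back. Likewise, an evader in a wider field may stay in a strip of width exactly $W_N$ and play against the pursuers' projections onto it. These projections keep abreast pursuers abreast. The evader's strategies will be safe for all time and have $y\to-\infty$; they are stopped at $y=0$.

In all lemmas and proofs we take $r=1$. Write $z_P=E-P$ for the position relative to a pursuer $P$, or simply $z$, and write $z_i=E-P_i$. Angles and headings are measured clockwise from the positive $y$-axis, and $e(\theta)=(\sin\theta,\cos\theta)$. To \emph{descend} is to use heading $\pi$. Expanding the squares gives
$|\sigma^2\dot E-\dot z|^2-\nu^2|\dot z|^2=\sigma^2(|\dot P|^2-\nu^2|\dot E|^2)$, so
\begin{align}
|\dot P|\leq\nu|\dot E|\quad\Longleftrightarrow\quad|\sigma^2\dot E-\dot z|\leq\nu|\dot z|. \label{eq:apollo}
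\end{align}
This is the classical Apollonius circle, written for velocities.

\section{Narrow Fields} \label{sec:narrow}
We begin with the pursuers. The following lemma is a special case of the passage problem of \cite{Hagedorn76}, with a direct proof.

\begin{lemma} \label{lem:gate}
Suppose that $E$ lies on the segment joining two pursuers that are less than $2/\sigma$ apart. Then they can keep $E$ within $3/\sigma^2$ of its present position for as long as it is uncaptured.
\end{lemma}
\textit{Proof}. Choose orthonormal coordinates with $E=(\xi,\eta)$ and with the pursuers initially at $(\pm d,0)$, where $d<1/\sigma$. They play
\begin{align*}
P_\pm=\big(\pm(d-\nu\sigma|\eta|),\ \nu^2\eta\big),
\end{align*}
at speed at most $\nu|\dot\eta|$. While $|\eta|\leq\nu/\sigma^2$, their second coordinates differ from that of $E$ by at most $\nu<1$. An uncaptured $E$ therefore keeps $|\xi|<d-\nu\sigma|\eta|$. At $|\eta|=\nu/\sigma^2$ this bound is less than $\sigma$, so the nearer pursuer would be within $\sqrt{\sigma^2+\nu^2}=1$. Hence $|\xi|<1/\sigma$ and $|\eta|<\nu/\sigma^2$ until capture. \ $\square$

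\begin{theorem} \label{th:block}
Let $N\geq1$ and $0<\nu<1$. If $\bar x<W_N$, the field is blocked. Pursuers that start abreast can block it while remaining abreast.
\end{theorem}
\textit{Proof}. Choose $a_1<\dots<a_N$ in $[0,\bar x]$ with
\begin{align*}
a_1<b,\qquad a_{i+1}-a_i<2m,\qquad \bar x-a_N<b,
\end{align*}
and choose any height $y_0>1+3/\sigma^2+b\tan\alpha$. For $z=\rho e(\theta)$ with $\rho>1$ and $|\theta|<\pi$, put
\begin{align*}
\phi_i(z)=\begin{cases}
\beta+\rho\sin(\theta-\beta), & \theta>\beta,\ i<N,\\
-\beta+\rho\sin(\theta+\beta), & \theta<-\beta,\ i>1,\\
\theta, & \text{otherwise.}
\end{cases}
\end{align*}
This function is continuous, and each piece has gradient of norm at most one. The formation is defined by
\begin{align}
z_i+\nu\phi_i(z_i)\,(1,0)=\sigma^2\big(E-(a_i,y_0)\big). \label{eq:formation}
\end{align}
When $\sigma^2(y-y_0)>1$ a solution exists by the intermediate value theorem. Locally, the left side is the identity plus a $\nu$-contraction, so it has a local inverse with Lipschitz constant $1/(1-\nu)$. The solution thus continues uniquely and non-anticipatively along any path of $E$, until capture occurs or $y=y_0$. Differentiation gives $|\sigma^2\dot E-\dot z_i|\leq\nu|\dot z_i|$, so $P_i=E-z_i$ is admissible by \eqref{eq:apollo}. All pursuers have ordinate $y_0+\nu^2(y-y_0)$.

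Suppose that the formation is in place and that $E$ first reaches $y=y_0$ uncaptured. Every $z_i$ is then horizontal. If $E$ lies between $P_i$ on its left and $P_{i+1}$ on its right, subtracting their equations \eqref{eq:formation} gives
\begin{align*}
(1+\nu^2)|P_{i+1}-P_i|+2\nu\beta=\sigma^2(a_{i+1}-a_i)<2\sigma^2m.
\end{align*}
Hence $|P_{i+1}-P_i|<2/\sigma$, and Lemma \ref{lem:gate} confines $E$.

Otherwise $E$ is left of $P_1$ or right of $P_N$. By symmetry assume the former, so $z_1$ has $\theta=-\pi/2$. From now on $P_1$ uses \eqref{eq:formation} with $\phi_1$ replaced by $-\pi/2-|\theta+\pi/2|$, which is also locally $1$-Lipschitz. If $|\theta+\pi/2|$ reached $\alpha$, then $\sigma^2(x-a_1)\leq-\sigma-\nu\omega=-\sigma^2b$, contradicting $x\geq0$. So $|\theta+\pi/2|<\alpha$. Since $x\geq0$ also gives $|z_{1x}|\leq\sigma^2a_1$, we have $|y-y_0|\leq b\tan\alpha$ until capture. In both cases the unused pursuers move vertically to remain abreast.

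It remains to set up the formation. Let $H=y_0+2/\sigma^2+\bar x$. The pursuers play the above strategy against the projection $\hat E$ of $E$ onto $\Omega\cap\{x+y\leq H\}$. Whenever $\hat E\neq E$, the ordinate of $\hat E$ is at least $y_0+2/\sigma^2$, so $\hat E$ is at least $2$ above the pursuers. Thus a capture of $\hat E$ is a capture of $E$. Moreover $\hat E=(0,H)$ while $y\geq H+\bar x$. If $E$ starts far enough upfield, the pursuers have time to reach the corresponding fixed stations. Moving there at constant velocities, with a common arrival time, keeps abreast pursuers abreast. \ $\square$

For example, at $\nu=0.9$ two separate lanes cover $2W_1\approx60.2r$, while $W_2\approx78.1r$. The ratio $W_2/W_1$ tends to infinity as $\nu\to1$.

\section{Pursuers Abreast} \label{sec:abreast}
We turn to the evader, who will always run at unit speed. Three devices are needed, and each has a left-right mirror image.

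\emph{Shields}. Put $J_\theta(z)=e(\theta)\cdot z$. Call $\theta$ a \emph{shield} against $P$ if $J_\theta(z_P)\geq1$; then $E$ is safe from $P$. With heading $\psi$,
\begin{align}
\dot J_\theta\geq\cos(\psi-\theta)-\nu. \label{eq:shield}
\end{align}
So headings within $\beta$ of $\theta$ preserve the shield $\theta$. This is the usual collision cone argument. In particular, descending preserves the shields $\pm\omega$.

\emph{Steering}. The evader can make $z_P$ trace a given curve made of segments and circular arcs. It adds to $\dot P$ the positive multiple of the unit tangent that gives $|\dot E|=1$. Then $|\dot z|\geq1-\nu$, and the heading is within $\alpha$ of the tangent. The main curve is
\begin{align*}
\gamma(p)=\begin{cases}e(p), & 0\leq p\leq\beta,\\ e(\beta)+(p-\beta)(\nu,-\sigma), & p\geq\beta,\end{cases}
\end{align*}
with $\gamma(-p)$ the mirror image of $\gamma(p)$. It is the graph of a concave function, and $\gamma_x'\geq\nu$. Put
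\begin{align*}
F(p)=\frac{\gamma_x(p)+\nu p}{\sigma^2},\qquad p_0=\beta+\tan\alpha.
\end{align*}
The function $F$ is odd, increasing, and concave on $[0,\infty)$. Also $\gamma(p_0)=(1/\sigma,0)$ and $F(p_0)=m$. By \eqref{eq:apollo}, steering along $\gamma$ with $p$ increasing gives
\begin{align}
0\leq dx\leq dF(p). \label{eq:cost}
\end{align}
The following facts are read off from the tangents to the unit circle.
\begin{itemize}
\item[(S1)] If $z$ equals or lies vertically above $\gamma(p)$, $p\geq0$, then $\min(p,\beta)$ is a shield. If also $z_y\leq0$, then $\omega$ is a shield.
\item[(S2)] If $z=\gamma(p)$, $p\geq\beta$, then every angle in $[\beta,\beta+2\arctan(p-\beta)]$ is a shield.
\end{itemize}

\emph{The turn}. Let $f(\theta)=(\sin\theta+\nu\theta)/\sigma^2$, which increases from $0$ to $b$ on $[0,\omega]$. Suppose that $z_y=\cos\theta$ and $z_x\geq\sin\theta$ for some $\theta\in[0,\omega]$. The evader plays
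\begin{align*}
\dot E=(0,\dot y_P)+\dot\theta\,\big(f'(\theta),-\sin\theta\big),
\end{align*}
with $\dot\theta>0$ fixed by $|\dot E|=1$, until $\theta=\omega$. Then it descends. The relation $z_y=\cos\theta$ is maintained up to $\theta=\omega$. For $\zeta=z_x-\sin\theta$, \eqref{eq:apollo} gives
\begin{align*}
\nu\dot\theta-\dot\zeta=\sigma^2\dot x-\dot z_x\leq\nu(\dot\theta+|\dot\zeta|),
\end{align*}
so $\dot\zeta\geq0$. The turn is therefore safe from $P$ and ends with the shield $\omega$. It increases $x$ by at most $b$. Its headings lie in $[\beta,\pi]$, because $\dot x\geq0$ and $\dot y\leq\nu$.

\begin{theorem} \label{th:abreast}
Let $N\geq1$ and $0<\nu<1$, and require the pursuers to be abreast. If $\bar x>W_N$, the field is open.
\end{theorem}
\textit{Proof}. Use the strip $0\leq x\leq W_N$. Relabel the pursuers at each instant so that $x_1\leq\dots\leq x_N$. Sorting does not increase the largest horizontal displacement, and the vertical displacements agree, so the relabeled paths have speed at most $\nu$.

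The evader steers $z_1$ horizontally to $z_{1x}=0$ and then vertically to $(0,1)$. If now $x\geq b$, the mirrored turn around $P_1$ wins, because $P_1$ remains a nearest pursuer. Otherwise the condition
\begin{align}
z_i=(0,1),\qquad x\leq b+2(i-1)m \label{eq:sweep}
\end{align}
holds for $i=1$. If it holds for $i=N$, the turn around $P_N$ wins.

Suppose that it holds for some $i<N$. The evader steers $z_i=\gamma(p)$ from $p=0$ until $p=p_0$ or $z_{ix}+z_{i+1,x}=0$. Meanwhile $P_i$ is a nearest pursuer and $x_i\leq x\leq x_{i+1}$. If $p=p_0$, then $\omega$ or $-\omega$ is a shield against each pursuer, and $E$ descends.

Otherwise $z_{i+1}=\gamma(-p)$ with $p<p_0$, and $E$ steers $z_{i+1}$ along $\gamma$ to $(0,1)$. During this climb $z_{ix}+z_{i+1,x}$ does not decrease. To see this, note that the direction of $\dot z_{i+1}$ lies in $[\alpha,\pi/2]$ and that $\dot z_i$ has the same vertical component. If $\dot z_{ix}<-\dot z_{i+1,x}$, the two directions would differ by more than $2\alpha$. This is impossible, since both are within $\alpha$ of the heading. Hence $P_{i+1}$ is a nearest pursuer throughout the climb, and $x_i\leq x\leq x_{i+1}$. By \eqref{eq:cost}, $x$ has increased in total by at most $2F(p)\leq2m$. Thus \eqref{eq:sweep} holds for $i+1$. \ $\square$

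\section{Two Unrestricted Pursuers} \label{sec:two}
The pursuers may now take staggered positions, so that one backs up the other.

\begin{theorem} \label{th:two}
Let $N=2$ and $0<\nu\leq1/5$. The field is blocked if $\bar x<W_2$ and open if $\bar x>W_2$.
\end{theorem}

We first prepare the maneuvers used in the proof. Throughout this section $\nu\leq1/5$, so $\alpha<0.2014$. The strip is $|x|\leq X$, where $X=b+m$. Put
\begin{align*}
A=\frac{(1+\nu)(1-2\nu)}{\sigma}\geq0.72,\qquad C=\frac{2\nu}{1-\nu}\leq\frac12.
\end{align*}
We have $\pi\sigma\geq3$ and $(1-2\nu)(2+3\nu)-2(1-\nu)\sigma^2=\nu(1-4\nu-2\nu^2)\geq0$. Hence
\begin{align}
AX=\frac{(1-2\nu)(2+\pi\nu\sigma)}{(1-\nu)\sigma^2}\geq2,\qquad Am\geq1. \label{eq:AX}
\end{align}
For headings in $[0,\pi]$ and any pursuer,
\begin{align}
\dot J_\omega\geq A\dot x-C(\dot y-\nu)^+,\qquad \dot J_\beta\geq A\dot x-C(-\dot y-\nu)^+. \label{eq:gain}
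\end{align}
By \eqref{eq:shield}, the first inequality reduces to
$\frac{1+\nu}{\sigma}\sqrt{1-s^2}+\frac{2}{1-\nu}(s-\nu)^+\geq1+s$ for $s=\dot y$.
Equality holds at $s=-1,\nu,1$, and the left side is concave between consecutive such points. The second inequality follows by reflection in the horizontal axis.

The \emph{dash} consists of running with heading $\beta$ to $x=X$ and then descending. By \eqref{eq:gain}, it is safe from any pursuer against which, at the start,
\begin{align}
\text{there is a shield in }[0,\beta]\quad\text{and}\quad J_\omega+A(X-x)\geq1. \label{eq:dash}
\end{align}

The \emph{pass over $P$} is available when $z_P=\gamma(-q)$, $0\leq q\leq p_0$, and $x+F(q)\leq m$. The evader steers $z_P$ along $\gamma$ to $(0,1)$, steers it horizontally to the right until $x=m$, and makes the turn from $\theta=0$. This is safe from $P$ and ends with a descent on $x=X$. All headings lie in $[\beta-\min(q,\beta),\pi]$.

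\begin{lemma} \label{lem:pass}
The pass over $P$ is safe from another pursuer if, at the start, there is a shield in $[2\alpha,\beta]$ against that pursuer and its relative position satisfies
\begin{align*}
J_\beta+A(m-x)\geq1,\qquad J_\omega+A(X-x)-C\big(1-\gamma_y(q)\big)\geq1.
\end{align*}
\end{lemma}
\textit{Proof}. Before the turn the headings lie in $[0,\omega]$, so the given shield persists. Also $\dot y\geq-\nu$, so \eqref{eq:gain} gives $J_\beta\geq1$ when the turn begins. Up to angle $\theta$ of the turn, $J_\beta$ changes by at least $Af(\theta)-C(1-\cos\theta)$. This is nonnegative, because $f(\theta)\geq\sin\theta$ and $C\tan(\theta/2)\leq C(1+\nu)/\sigma<A$. Finally, $(\dot y-\nu)^+\leq(\dot z_{Py})^+$, whose integral up to the end of the turn is $1-\gamma_y(q)$. By \eqref{eq:gain}, $\omega$ is a shield when the descent begins. \ $\square$

The next lemma shows that a gap which is too costly to climb across can be run through, even when the pursuers are staggered.

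\begin{lemma} \label{lem:gap}
Let pursuers $U,V$ satisfy $z_U=\gamma(p)$ and $z_V=\gamma(-q)$, where $p,q\geq\pi/4$ and $F(p)+F(q)\geq2m$. Then $E$ has a path that is safe from both for all time, has headings within $\pi/3$ of $\pi$, and changes $x$ by at most $0.7$.
\end{lemma}
\textit{Proof}. By symmetry let $q\leq p$. If $q\geq p_0$, then $E$ descends, by (S2). Otherwise put $\xi=p_0-q>0$. Concavity of $F$ gives $p\geq p_0+\xi$. Let $k=\tan\alpha$ and define
\begin{align*}
\lambda&=q-\beta, & g&=h=\alpha-\arctan\lambda && \text{if } q\geq\beta,\\
\lambda&=0, & g&=\alpha,\quad h=\alpha+\beta-q && \text{if } q<\beta.
\end{align*}
In both cases $g,h>0$ and $g+h\leq\pi/4+\alpha<\pi/3$. By (S1) and (S2), $-(\omega-g-h)$ is a shield against $V$. Moreover $J_{-(\omega-h)}(z_V)=\cos g-\lambda\sin g$.

On the first leg $E$ uses heading $\pi+g+h$, which preserves that shield, for the time
\begin{align*}
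t=\frac{1-\cos g+\lambda\sin g}{\sin(\alpha+g)-\nu}.
\end{align*}
By \eqref{eq:shield}, $-(\omega-h)$ is then a shield against $V$. We claim that $\omega+h$ is a shield against $U$ throughout this leg. Put $T=\tan(g/2)$. The quantity $J_{\omega+h}(z_U)$ starts at no less than $I$ and loses at most $L$, where
\begin{align*}
I=\cos(2\alpha+h)+(k+\xi)\sin(2\alpha+h),\qquad
L=\big(\nu-\sin(\alpha-g)\big)t=(T+\lambda)\frac{1+kT}{1-kT}\sin g.
\end{align*}

If $q\geq\beta$, then $\lambda=k-\xi$ and
\begin{align*}
\xi=\frac{\sin g}{\sigma\cos(\alpha-g)}=(1+k\lambda)\tan g\geq2T,\qquad \frac{\sin(2\alpha+g)}{\cos(\alpha-g)}=2\nu+\xi\cos3\alpha.
\end{align*}
Since $\cos3\alpha=\sigma(1-4\nu^2)$, these give $I=1+\big(k+(1-4\nu^2)\xi-T\big)\sin g$. Using $T+\lambda\leq k$ and $k^2\leq1/24$, we obtain
\begin{align*}
\frac{I-L-1}{\sin g}\geq(2-4\nu^2)\xi-2T-\frac{2k^2T}{1-kT}\geq(3.68-2.1)T>0.
\end{align*}
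If $q<\beta$, put $u=\beta-q$. Then $L$ does not depend on $u$, and $I=\cos(3\alpha+u)+(2k+u)\sin(3\alpha+u)$. Its derivative $(2k+u)\cos(3\alpha+u)$ is positive, because $3\alpha+u\leq\pi/4+2\alpha<\pi/2$. The claim therefore follows from the case $u=0$ already proved.

On the second leg $E$ uses heading $\pi+h$, which preserves the shields $\omega+h$ and $-(\omega-h)$. As soon as $J_{-\omega}(z_V)\geq1$, on either leg, it descends; this preserves $\omega+h$ and $-\omega$. Initially $J_{-\omega}(z_V)\geq\sin(\pi/4-\alpha)>0.55$. On both legs it grows at rate at least $A|\dot x|$, by the mirror image of \eqref{eq:gain}. So the descent begins before $E$ has moved $0.45/A<0.7$ to the left. \ $\square$

\textit{Proof of Theorem \ref{th:two}}. The first assertion is Theorem \ref{th:block}. For the second, $E$ runs to $x=0$ with heading $\pm\beta$, which preserves the shield $0$ against both pursuers. It then descends until the relative position of some pursuer $U$ lies on $\gamma$. By symmetry let $z_U=\gamma(p_1)$ with $p_1\geq0$. For the other pursuer $V$, the point $z_V$ is on or above $\gamma$.

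\emph{Case 1: $p_1>p_0$}. Put $p_2=\beta+\tan3\alpha$. We have $\tan3\alpha-\tan\alpha=2\nu/\cos3\alpha$ and $2/3\leq\cos3\alpha\leq1-4\nu^2$. Hence
\begin{align}
\sigma^2\big(F(p_2)-m+F(\beta-2\alpha)\big)=\frac{4\nu^2}{\cos3\alpha}+\cos3\alpha+\nu\beta-2\nu\alpha\leq1+\nu\beta\leq\sigma^2m. \label{eq:p2}
\end{align}
The evader steers $z_U=\gamma(p)$ with $p$ increasing, until $z_V$ lies on $\gamma$ or $p\geq p_2$. By \eqref{eq:cost}, $0\leq x\leq F(p)-m$, and $x=0$ if $p_1\geq p_2$. If $p\geq p_2$, then $\omega$ and $\omega+4\alpha$ are shields against $U$, by (S2). In that event $E$ descends, preserving both, until $z_V$ lies on $\gamma$.

We arrive at a state with $z_V=\gamma(-q)$ for some real $q$, and with the shield $\omega$ against $U$. By \eqref{eq:p2}, $0\leq x\leq m-F(\beta-2\alpha)$. Note that headings in $[2\alpha,\pi]$ preserve $\omega$, that $\beta-2\alpha>\pi/4$, and that both sidelines are more than $0.7$ away.

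(a) If $q\leq0$, then $E$ dashes. Condition \eqref{eq:dash} holds for $V$ by (S1), since $J_\omega(z_V)\geq-\nu$ and $A(X-x)\geq A(b+\cos3\alpha)>1.2$. The shield $\omega$ against $U$ persists.

(b) If $0<q\leq\beta-2\alpha$, then $E$ passes over $V$. All headings lie in $[2\alpha,\pi]$, so this is safe from $U$.

(c) If $q>\beta-2\alpha$ and the steering stopped with $p\geq p_2$, then $E$ uses heading $\pi+4\alpha$. This preserves $\omega+4\alpha$ against $U$ and $-\min(q,\beta)$ against $V$. It descends once $J_{-\omega}(z_V)\geq1$. As at the end of the proof of Lemma \ref{lem:gap}, it moves less than $0.7$ to the left.

(d) Otherwise $q>\beta-2\alpha$ and $z_U=\gamma(p)$ with $p_0<p<p_2$. If $F(p)+F(q)\geq2m$, Lemma \ref{lem:gap} applies. If not, then $q<p_0$ and $x+F(q)\leq m$, and $E$ passes over $V$. Lemma \ref{lem:pass} applies to $U$, because $\beta$ and $\omega$ are shields against it and $A(X-x)\geq Ab>C$.

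\emph{Case 2: $p_1\leq p_0$}. Here $x=0$. Write $z=z_V$ and $c=1-\gamma_y(p_1)\in[0,1]$, and note that $J_{\pm\omega}=-J_{\mp\beta}$. The dash is safe from $U$, by (S1), \eqref{eq:AX}, and $J_\omega(z_U)\geq-\nu$. The mirrored pass over $U$ is also available. By Lemma \ref{lem:pass} and \eqref{eq:AX}, that pass wins if
\begin{align}
\text{there is a shield in }[-\beta,-2\alpha]\text{ against }V,\qquad J_{-\beta}(z)\geq0,\qquad J_\beta(z)\leq1-Cc. \label{eq:left}
\end{align}

Suppose first that $J_{-\beta}(z)\leq1$. There are three possibilities.
\begin{itemize}
\item If $z_x\geq0$ or $z_y\geq1$, then \eqref{eq:dash} holds for $V$, and the dash wins.
\item If $z_x\leq-\sin2\alpha$ and $z_y<1$, then \eqref{eq:left} holds. The shield comes from (S1), the function $J_{-\beta}$ is positive on and above the left half of $\gamma$, and $J_\beta(z)\leq\nu\leq1-C$.
\item If $-\sin2\alpha<z_x<0$ and $z_y<1$, then $z_y\geq1-2\nu^2$ and $J_\omega(z)\geq-0.6$. The evader uses heading $0$, which preserves the shields $\pm\min(p,\beta)$ of (S1), until $z_y=1$. This takes time at most $2\nu^2/(1-\nu)\leq0.1$ and lowers each $J_\omega$ by at most $0.04$. Then \eqref{eq:dash} holds for both pursuers.
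\end{itemize}

Suppose next that $J_{-\beta}(z)>1$, so that $-\beta$ is a shield against $V$. If $J_\beta(z)\leq1-Cc$, then \eqref{eq:left} holds. Otherwise $2\nu z_y=J_\beta(z)+J_{-\beta}(z)>2-Cc$, and $V$ is far below $U$:
\begin{align*}
y_U-y_V>\frac1\nu-\frac{c}{1-\nu}-(1-c)\geq3.75.
\end{align*}
The evader now beats the pursuers one at a time. It steers $z_U$ along $\gamma$ to $(1/\sigma,0)$, and then along the reflection of $\gamma$ in the horizontal axis to $(0,-1)$. By \eqref{eq:cost} and its reflection, $x$ first increases by at most $m$ and then decreases by at most $m$. So $|x|\leq m$.

Since $p_0<1.574$, this takes time at most $2p_0/(1-\nu)<3.94$. Throughout, $y_U-y_V>2.17$ and $z_{Vy}>1.17$. Next $E$ descends for time $1/9$, during which $z_{Vy}>1$ and $\pi$ is a shield against $U$. The values $J_{\pi\pm2\alpha}(z_U)$ start at $\cos2\alpha\geq0.92$ and grow at rate at least $\cos2\alpha-\nu\geq0.72$. So both $\pi\pm2\alpha$ are now shields against $U$, and further descent preserves them.

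The evader descends until $|z_V|=1$, if this ever happens. The conditions just obtained are symmetric, so we may assume that $z_V=e(\theta)$ with $0\leq\theta\leq\pi$. If $\theta\geq\omega$, descending preserves the shield $\theta$ against $V$. If $\theta<\omega$, then $E$ makes the turn around $V$. It ends at $x\leq m+b=X$, and its headings, which lie in $[\beta,\pi]$, preserve the shield $\pi-2\alpha=2\beta$ against $U$. \ $\square$

\section{Many Unrestricted Pursuers} \label{sec:many}
For larger teams, $W_N$ remains exact when the pursuers are slow enough. No attempt is made to optimize the speed bound.

\begin{theorem} \label{th:many}
Let $N\geq2$ and $0<\nu\leq1/(2000N^2)$. The field is blocked if $\bar x<W_N$ and open if $\bar x>W_N$.
\end{theorem}
\textit{Proof}. Only the second assertion needs proof. Use the strip $0\leq x\leq W_N$, and note that $2N\leq W_N\leq2.1N$. In time $20N$ a pursuer moves at most $\delta=1/(100N)$.

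The evader plays in stages, and initially no pursuer is \emph{beaten}. It moves vertically until it is exactly $2$ above the highest unbeaten pursuer. A stage then begins, and $E$ records all positions. List the unbeaten pursuers by decreasing recorded height, and cut the list at the first drop exceeding $8$, if there is one. The pursuers before the cut form the \emph{layer}.

Suppose that some vertical line in the strip is at least $1+\delta$ from every recorded position in the layer. The evader runs horizontally to that line and descends to $4$ below the lowest of these positions. This takes less than $20N$, so it is safe from all unbeaten pursuers. The layer is declared beaten. It is now at least $4-\delta$ above $E$, and the unbeaten pursuers are at least $4-\delta$ below. Beaten pursuers gain on $E$ vertically only during its horizontal runs, by at most $N\delta$ in total, so they remain harmless.

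Such a line exists whenever the layer has fewer than $N$ members, since $2(1+\delta)(N-1)<2N$. It remains to treat a first stage in which the layer is the whole team and no such line exists. Number the pursuers from left to right. The open intervals of radius $1+\delta$ about their recorded abscissae cover $[0,W_N]$. Each difference of consecutive abscissae is thus less than $2+2\delta$, and hence greater than
\begin{align*}
2N-2-2\delta-(N-2)(2+2\delta)\geq1.98.
\end{align*}

Suppose that two neighbors differ in recorded height by at least $1$. By symmetry let the left one be higher, and let $(x_M,y_M)$ be their midpoint. The evader runs horizontally to $x_M+0.03$, descends to $y_M$, runs to $x_M-0.03$, and descends. This path stays at least $\min(1.02,\sqrt{0.96^2+0.5^2})>1+\delta$ from all recorded positions. Within time $20N$ it is more than $1$ below every pursuer, so $E$ wins.

Otherwise, for time $20N$, neighbors are at least $1.97$ apart horizontally and at most $1.01$ apart vertically. The evader runs horizontally to $x=x_1$ and steers $z_1$ vertically to $(0,1)$. If $x\geq b$, it makes the mirrored turn. If not, \eqref{eq:sweep} holds for $i=1$. Once \eqref{eq:sweep} holds for $i=N$, it makes the turn around $P_N$.

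From \eqref{eq:sweep} with $i<N$, the evader steers $z_i=\gamma(p)$ until $p=3$ or $z_{i+1}$ lies on $\gamma$. Meanwhile $z_{i+1,y}>-2.5$. Points of $\gamma$ above that level have abscissa at most $1.01$ and parameter at most $4.1$ in absolute value. In particular $z_{i+1}$ starts above $\gamma$.
\begin{itemize}
\item If $p=3$ is reached, then $z_{iy}<-1.4$ and $z_{i+1,y}<0$. By (S1), descending is safe from $P_i$ and $P_{i+1}$.
\item Otherwise $z_{i+1}=\gamma(-q)$ with $\gamma_x(p),\gamma_x(q)\geq0.96$, so $p,q>\pi/4$. If $F(p)+F(q)\geq2m$, the evader uses Lemma \ref{lem:gap}.
\item If instead $F(p)+F(q)<2m$, it steers $z_{i+1}$ along $\gamma$ to $(0,1)$. The headings lie in $[0,\omega]$ and preserve the shield $\min(p,\beta)\in[2\alpha,\beta]$ against $P_i$. By \eqref{eq:cost}, \eqref{eq:sweep} now holds for $i+1$.
\end{itemize}
Up to time $20N$, these maneuvers keep $E$ horizontally between the two pursuers concerned. In them, and in the turns around $P_1$ and $P_N$, every other pursuer stays more than $1.9$ away horizontally.

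Reaching $z_1=(0,1)$ takes at most $4N$, each step from $i$ to $i+1$ at most $7.2$, and a turn at most $2$. On the final run $\dot y\leq-1/2$, so after a further $3N+5$ the evader is more than $1$ below all pursuers. The total is less than $20N$. From then on the shield $\pi$ persists against all of them. \ $\square$

As in \cite{Garcia20}, fix the positions of the pursuers and let $R_e,R_p\subset\Omega$ be the resulting cross-sections of the winning sets.

\begin{corollary} \label{cor:section}
Suppose that $N=2$ and $\nu\leq1/5$, or that $\nu\leq1/(2000N^2)$, or that the pursuers must be abreast. If $\bar x<W_N$, then $R_e$ is bounded and every sufficiently distant point of the field is in $R_p$. If $\bar x>W_N$, then $R_p$ is bounded and every point with $y>r+\max_iy_i$ is in $R_e$. \ $\square$
\end{corollary}

The hypotheses cannot simply be dropped. Pursuers that are nearly as fast as the evader gain much more by forming nested rings.

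\begin{theorem} \label{th:rings}
Let $n\geq3$ and $\ell\geq1$ be integers, and let $1<\mu<\cot(\pi/n)/\sigma$. Then $n^\ell$ unrestricted pursuers block every field with $\bar x<\mu^\ell W_1$. Consequently, if $\sqrt{1-\pi^{-2}}<\nu<1$, there are $\kappa>1$ and $K>0$, depending only on $\nu$, such that $N$ pursuers block every field with $\bar x<KrN^\kappa$.
\end{theorem}
\textit{Proof}. A unit of order $0$ is a pursuer, and its center is its position. A unit of order $j$ consists of $n$ units of order $j-1$, centered at the vertices of a regular $n$-gon of inradius $\mu^j$. Its center is the center of that polygon. The sides have length $2\mu^j\tan(\pi/n)<2\mu^{j-1}/\sigma$.

The team forms one unit of order $\ell$ while $E$ is far away, and then translates rigidly. Its center plays the strategy of Theorem \ref{th:block} for one pursuer of radius $\mu^\ell$. The evader starts outside all the polygons, and it cannot come within $\mu^\ell$ of the center without touching one of them.

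At the first touch, take a touched polygon of least order $j$, and a side of it containing $E$. The two units at the ends of this side now translate rigidly, with their centers playing Lemma \ref{lem:gate} for radius $\mu^{j-1}$. All other pursuers stop. The evader stays within $3\mu^{j-1}/\sigma^2$ of the point of contact until it is captured or touches a polygon of smaller order. In the latter event the step is repeated. The order decreases each time, so after the first touch the uncaptured evader is displaced by at most $3\sigma^{-2}\sum_{j<\ell}\mu^j$. Increasing $y_0$ by this amount proves the first assertion.

If $\sigma<1/\pi$, then $\cot(\pi/n)/\sigma>n$ for large $n$, so we may take $\mu>n$. Put $\kappa=\log\mu/\log n>1$ and $\ell=\lfloor\log_nN\rfloor$. Then $\mu^\ell\geq N^\kappa/\mu$, which gives the second assertion; for $\ell=0$ use Theorem \ref{th:block}. \ $\square$

\textit{Remark}. For slower pursuers with different speeds and radii, Theorem \ref{th:block} applies with the smallest speed and radius. The evader's strategies apply with the largest speed and radius, under the same hypotheses. The resulting bounds need not coincide.

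\section{Conclusions} \label{sec:concl}
The football game of kind was studied for identical pursuers that are slower than the evader. An explicit cooperative formation blocks every field narrower than $W_N$. This width is exact for two pursuers with $\nu\leq1/5$, for $N$ pursuers with $\nu\leq1/(2000N^2)$, and for any number of abreast pursuers at any $\nu<1$. It is not exact for large unrestricted teams with $\nu\geq0.948$. The critical width for unrestricted teams at the remaining speeds, and the equation of the Barrier near the pursuers, are left open.

\end{document}
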